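\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pw}{\mathscr{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Oo}{\mathscr{O}}
\newcommand{\Ob}{\overline{\mathscr{O}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\textbf{Step #1:}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Consensus and stable clusters]{Generic consensus and the number of stable clusters in iterated Mean Field Games}
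\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the iterated mean field game of Graber, Matter, Morales and North. In each round, players pay a quadratic cost for moving during a time horizon $t$, and a final cost $\varphi*m$. The kernel $\varphi$ is smooth, radial, attractive and compactly supported, with a nondegenerate minimum. Let $-\lambda$ be the least eigenvalue attained by $D^2\varphi$. We prove that if $\lambda t<1$, then in every dimension a Baire-generic initial distribution in the Wasserstein space $\Pw_1$ converges to a \emph{single} Dirac mass. For long horizons there are Wasserstein-stable states with several clusters, and on the line the largest possible number of clusters in such a state grows linearly in $t$. Under a shape condition on $\varphi$, which the standard bump function satisfies, both results are sharp: consensus is generic if and only if $\lambda t\le 1$, and on the line the largest number of stable clusters differs from $2\lambda t$ by at most one.
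\end{abstract}

\keywords{mean field games, opinion dynamics, consensus, Baire category}

\maketitle

\section{Introduction}

A mean field game \cite{LL} models a continuum of players, each of whom optimizes against the distribution of all the others. One of the simplest first-order examples is
\begin{equation*}
\begin{gathered}
-\partial_s u+\tfrac12|\nabla u|^2=0,\qquad \partial_s m-\nabla\cdot(m\nabla u)=0\qquad (0<s<t),\\
m(0)=m_0,\qquad u(\cdot,t)=\varphi*m(t).
\end{gathered}
\end{equation*}
When $\varphi$ is a well of finite width, players are rewarded for finishing close to other players. Optimal paths are straight, so the game can be stated without the PDE. A player at $x$ who expects the final distribution $\mu$ moves to a point of
\begin{equation}\label{eq:BR}
\Y^\mu(x):=\argmin_{y\in\R^d}\Big\{\frac{|x-y|^2}{2t}+\varphi*\mu(y)\Big\}.
\end{equation}
We call $\mu$ an \emph{equilibrium from $m$} if there are random variables $X\sim m$ and $Y\sim\mu$ with $Y\in\Y^\mu(X)$ almost surely. A \emph{play} is a sequence of measures such that
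\begin{equation}\label{eq:play}
m_{k+1}\ \text{is an equilibrium from}\ m_k,\qquad k=0,1,2,\dots
\end{equation}

Graber, Matter, Morales and North \cite{GMMN} proposed \eqref{eq:play} as a model of coalition building on a spectrum of opinions. They proved that the equilibrium is unique for small $t$. For a fixed finite number of players on the line, they found the fixed points and proved local stability of those whose clusters are strictly out of each other's range. From this and from simulations they argued that a sufficiently spread out population will polarize, although nobody in it dislikes anybody else. They also asked how the picture relates to long horizons.

This leaves a basic question about the mean field model. Is polarization a robust outcome, and if so, what determines how many parties can coexist? We show that, in the Wasserstein topology in which the game is posed, the answer is governed by the horizon. Let $\varphi$ satisfy Assumption \ref{as:A} below, and let $-\lambda$ be the least eigenvalue attained by $D^2\varphi$. Our contributions are the following.
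\begin{enumerate}
\item If $\lambda t<1$, then in every dimension the initial measures whose play converges to a single Dirac mass form a dense $G_\delta$ subset of $\Pw_1(\R^d)$ (Theorem \ref{thm:generic}). This includes every horizon allowed in \cite{GMMN}.
\item Let $N_d(t)$ be the largest number of clusters in a state that is Lyapunov stable in $\Pw_1(\R^d)$, whichever equilibria are selected. Then $N_1(t)$ grows linearly in $t$. Under the additional Assumption \ref{as:B}, which holds for the bump function used in \cite{GMMN},
\[
\lceil 2\lambda t\rceil-1\ \le\ N_1(t)\ \le\ 2\lceil\lambda t\rceil-1 ,
\]
and the lower bound holds in every dimension. For such kernels, consensus is therefore generic \emph{if and only if} $\lambda t\le1$ (Theorem \ref{thm:count}).
\end{enumerate}

Thus, for short horizons, spread alone does not force polarization. A uniform population on an interval of any length can be brought to consensus by displacing each player by an arbitrarily small amount (Corollary \ref{cor:generic}). The cause is a small number of \emph{mediators}. These are ordinary players who happen to stand where two clusters pull on them equally, and who slowly draw the clusters together. When the horizon is long, such a position can cease to be a best response, because the player does better by joining one side. Separate parties can then survive. Genericity is meant here in the sense of Baire. We make no claim about an unperturbed uniform density or a random sample. There is also no conflict with the stability theorem of \cite{GMMN}, where the number of players is fixed.

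For short horizons, \eqref{eq:play} is an implicit Euler scheme for a smooth, symmetric variant of the Hegselmann--Krause model \cite{HK}. Convergence to clusters in such models is known \cite{CFT,HO,JM}, and our preliminary Theorem \ref{thm:conv} adapts the convex Lyapunov functions used by Hendrickx and Olshevsky \cite{HO}. Fellner and Raoul \cite{FR} studied the stability of sums of Dirac masses under uniformly small displacements. The closest antecedent of our work is due to Blondel, Hendrickx and Tsitsiklis \cite{BHT1,BHT2}. For models on the line with a sharp cutoff, they determined when \emph{one} added agent of small weight can drag two clusters together. The idea of a mediator is theirs. One mediator cannot link clusters that are more than twice the interaction range apart, so such clusters are stable in their sense. To prove (1) we must move clusters over any distance, in any dimension, starting near an arbitrary initial measure, and without leaving mediators behind as new clusters. We do this with a shooting argument in the spirit of Wa\.zewski \cite{Wa}, a ratchet in which a light cluster is pulled back and forth by lighter ones, and an extremal argument.

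After fixing notation, we collect the basic properties of equilibria in Section \ref{sec:eq}. Section \ref{sec:short} proves generic consensus, and Section \ref{sec:long} counts stable clusters. Section \ref{sec:bump} treats the bump function, and Section \ref{sec:conclusion} lists open questions.

\subsection{Notation and assumptions}

We write $\Pw_1=\Pw_1(\R^d)$ for the probability measures with finite first moment, with the complete metric
\[
W_1(\mu,\nu)=\sup\Big\{\int f\dd(\mu-\nu): \operatorname{Lip} f\le1\Big\}.
\]
Convergence of measures refers to $W_1$ unless we say otherwise. The barycenter of $m$ is $b(m)$, and $\langle x\rangle=\sqrt{1+|x|^2}$. We normalize the interaction range to $1$. The first assumption is in force throughout.

\begin{assumption}\label{as:A}
The kernel $\varphi\in C^\infty(\R^d)$ has the form $\varphi(x)=h(|x|)$, where $h''(0)>0$, $h'>0$ on $(0,1)$, and $h=0$ on $[1,\infty)$.
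\end{assumption}

Set $L=\max h'$ and $\lambda=\max(-h'')>0$. We have $\nabla\varphi(x)=w(x)x$, where $w(x)=h'(|x|)/|x|\ge0$ is even and continuous, and $|\nabla\varphi|\le\min(w,L)$. We call the horizon $t$ \emph{short} if
\[
\psi(x):=\tfrac12|x|^2+t\varphi(x)
\]
is strictly convex. This is true if $\lambda t<1$ and false if $\lambda t>1$. The second assumption is used only where stated.

\begin{assumption}\label{as:B}
On $[0,1]$ the function $h''$ attains its minimum at a single point $s_0$. Moreover, $2s_0>1+\frac{3L}{2\lambda}$ and $h''<0$ on $(2s_0-1,1)$.
\end{assumption}

Under Assumption \ref{as:B}, the horizon is short exactly when $\lambda t\le1$.

\begin{definition}
A measure is \emph{clustered} if distinct points of its support are at distance at least $1$. A play \emph{reaches consensus} if it converges to a Dirac mass. A measure $\nu$ is \emph{stable} if for every $\eta>0$ there is $\delta>0$ such that every play with $W_1(m_0,\nu)<\delta$ satisfies $W_1(m_k,\nu)<\eta$ for all $k$.
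\end{definition}

Finally, $\mu\preceq m$ means that $\int f\dd\mu\le\int f\dd m$ for every convex Lipschitz $f$. We use three standard facts about this order.
\begin{itemize}
\item[(C1)] If $\mu\preceq m$, then $b(\mu)=b(m)$, and $\supp\mu$ lies in the closed convex hull of $\supp m$.
\item[(C2)] If $\mu\preceq m$ and $\int\langle x\rangle\dd\mu=\int\langle x\rangle\dd m$, then $\mu=m$. In particular, $\preceq$ is antisymmetric.
\item[(C3)] If $\mu_j\preceq m_j$ and $m_j\to m$, then $(\mu_j)$ is precompact in $\Pw_1$, and its limit points are $\preceq m$.
\end{itemize}
For (C1), test with affine functions and with the distance to the hull. For (C2), note that $M\langle x\rangle\pm g$ is convex if $g\in C_c^\infty$ and $M$ is large. For (C3), test with $(|x|-R)_+$.

\section{Basic properties of equilibria}\label{sec:eq}

\subsection{Existence and convergence to clusters}

In this subsection $t>0$ is arbitrary. Every $y\in\Y^\mu(x)$ satisfies
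\begin{equation}\label{eq:FOC}
x=S_\mu(y):=y+t\nabla\varphi*\mu(y),\qquad\text{so that}\quad |x-y|\le tL .
\end{equation}
If $\mu_j\to\mu$, then $\varphi*\mu_j\to\varphi*\mu$ uniformly, together with all derivatives. Hence
\begin{equation}\label{eq:closed}
\mu_j\to\mu,\quad x_j\to x,\quad y_j\in\Y^{\mu_j}(x_j),\quad y_j\to y\qquad\Longrightarrow\qquad y\in\Y^\mu(x).
\end{equation}
For a probability measure $\pi$ on $\R^d\times\R^d$ with second marginal $\mu$, let
\[
\mathcal J(\pi)=\int\frac{|x-y|^2}{2t}\dd\pi+\frac12\iint\varphi(y-z)\dd\mu(y)\dd\mu(z).
\]
Finding equilibria by minimizing such a functional is standard; see \cite{BC}.

\begin{proposition}\label{prop:basic}
Let $m\in\Pw_1$.
\begin{enumerate}
\item The functional $\mathcal J$ has a minimizer among the $\pi$ with first marginal $m$. Every minimizer is the law of a pair $(X,Y)$ that defines an equilibrium from $m$.
\item If $\mu$ is an equilibrium from $m$, then $\mu\preceq m$. More precisely, for convex Lipschitz $f\in C^1$,
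\begin{equation}\label{eq:diss}
\int f\dd(m-\mu)\ge\frac t2\iint w(y-z)\,\big(\nabla f(y)-\nabla f(z)\big)\cdot(y-z)\dd\mu(y)\dd\mu(z).
\end{equation}
\item If $m_j\to m$ and $\mu_j$ is an equilibrium from $m_j$, then a subsequence of $(\mu_j)$ converges to an equilibrium from $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Since $\varphi$ is bounded, minimizing sequences are tight. Also $\mathcal J$ is weakly lower semicontinuous, so a minimizer $\pi$ exists. Let $\mu$ be its second marginal, let $y^*$ be a Borel selection of $\Y^\mu$, and set $\tilde\pi=(\mathrm{id},y^*)\sharp m$. Differentiating $\mathcal J((1-s)\pi+s\tilde\pi)$ at $s=0$ shows that the cost in \eqref{eq:BR} has no larger an average under $\pi$ than under $\tilde\pi$. Thus $y\in\Y^\mu(x)$ for $\pi$-almost every $(x,y)$.

(2) By \eqref{eq:FOC} and convexity, $f(X)-f(Y)\ge t\nabla f(Y)\cdot\nabla\varphi*\mu(Y)$. Taking expectations and symmetrizing gives \eqref{eq:diss}, whose integrand is nonnegative. Mollification then gives $\mu\preceq m$.

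(3) By (C3), the measures $\mu_j$ converge along a subsequence, and we may assume that the corresponding couplings converge weakly. Each point in the support of the limit coupling is a limit of points in the supports of these couplings. Now apply \eqref{eq:closed}.
\end{proof}

\begin{theorem}\label{thm:conv}
For every $t>0$, every play in $\Pw_1(\R^d)$ converges to a clustered measure.
\end{theorem}

\begin{proof}
The play decreases for $\preceq$, so it is precompact by (C3). Any two limit points have the same integrals against convex Lipschitz functions, so they coincide by (C2). Call the limit $m_\infty$. Summing \eqref{eq:diss} over the rounds, with $f=\langle\cdot\rangle$, shows that its right side tends to zero along the play. The integrand is bounded, continuous, nonnegative, and positive when $0<|y-z|<1$. So $\supp m_\infty$ contains no such pair.
\end{proof}

Every play starting from a stable measure is constant, so stable measures are clustered. Dirac masses are stable, because $W_1(m_k,\delta_p)=\int|x-p|\dd m_k$ is nonincreasing.

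\subsection{The equilibrium map for short horizons}

The uniqueness proof below is the usual displacement monotonicity argument, cf.\ \cite{MM}. What matters most for us is that the equilibrium map is invertible.

\begin{proposition}\label{prop:homeo}
Let $t$ be short. Each $m\in\Pw_1$ has a unique equilibrium $E(m)$, and $E$ is a homeomorphism of $\Pw_1$ with inverse $\mu\mapsto S_\mu\sharp\mu$. A player at $x$ moves to $T_m(x):=S_{E(m)}^{-1}(x)$, which is jointly continuous in $(m,x)$. If $\nu$ is clustered, then $E(\nu)=\nu$ and $T_\nu$ fixes each atom of $\nu$.
\end{proposition}

\begin{proof}
Since $S_\mu(y)-S_\mu(y')=\int(\nabla\psi(y-z)-\nabla\psi(y'-z))\dd\mu(z)$, the map $S_\mu$ is strictly monotone. The cost in \eqref{eq:BR} is therefore strictly convex, $S_\mu$ is a bijection, and $\Y^\mu(x)=\{S_\mu^{-1}(x)\}$. So $\mu$ is an equilibrium from $m$ if and only if $m=S_\mu\sharp\mu$.

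Let $\mu,\tilde\mu$ be two equilibria from $m$. Take $X\sim m$, and put $Y=S_\mu^{-1}(X)$, $Z=S_{\tilde\mu}^{-1}(X)$ and $H=Y-Z$. By \eqref{eq:FOC}, $H$ is bounded. Let primes denote an independent copy. As $\nabla\varphi$ is odd,
\[
0=\Ex\big[(S_\mu(Y)-S_{\tilde\mu}(Z))\cdot H\big]=|\Ex H|^2+\tfrac12\,\Ex\big[(\nabla\psi(Y-Y')-\nabla\psi(Z-Z'))\cdot(H-H')\big].
\]
Strict convexity of $\psi$ gives $H=H'$ almost surely and $\Ex H=0$. Hence $H=0$ and $\mu=\tilde\mu$.

Continuity of $E$ follows from Proposition \ref{prop:basic}(3), that of $E^{-1}$ from its formula, and that of $T$ from \eqref{eq:closed}. If $\nu$ is clustered, then $S_\nu$ fixes its atoms, which proves the last claim.
\end{proof}

For short horizons we write $\Lambda(m)=\lim_k E^k(m)$.

\section{Asymptotic behavior for short horizons}\label{sec:short}

Throughout this section $t$ is short. We start from an open set of initial measures and study the configurations that its orbits approach. We will show that one of them is a Dirac mass.

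\subsection{Finite populations}

Let $\F$ be the set of finitely supported probability measures, with the metric
\[
\varrho(m,m')=W_1(m,m')+d_H(\supp m,\supp m'),
\]
where $d_H$ is the Hausdorff distance. Unlike $W_1$, this metric detects stray atoms of small mass. We refer to the atoms of $m\in\F$ as players. By Proposition \ref{prop:homeo}, both $E$ and $E^{-1}$ preserve $\F$, and $E$ is $\varrho$-continuous. Part (2) below is a version of the game splitting lemma of \cite{GMMN}.

\begin{lemma}\label{lem:finite}
Let $m\in\F$.
\begin{enumerate}
\item The position of each player converges. In particular, $\varrho(E^k(m),\Lambda(m))\to0$.
\item Suppose that the players form groups lying in compact convex sets $C_l$, at mutual distances greater than $1$. Then group $l$ stays in $C_l$ forever, and its barycenter is constant. If $C_l$ has diameter less than $1$, the group converges to its barycenter.
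\end{enumerate}
\end{lemma}

\begin{proof}
(1) The support of $\Lambda(m)$ is bounded and $1$-separated, hence finite. A player has a fixed positive mass, so its position $x_k$ satisfies $\dist(x_k,\supp\Lambda(m))\to0$. Since $\nabla\varphi*\Lambda(m)$ vanishes on that support, \eqref{eq:FOC} gives $x_{k+1}-x_k\to0$. So $x_k$ converges.

(2) Write $m=\sum a_lm^l$, with $m^l$ a probability measure on $C_l$. Let $\mu^l$ be an equilibrium from $m^l$ for the horizon $a_lt$. By (C1), it is supported in $C_l$ and has barycenter $b(m^l)$. Put $\mu=\sum a_l\mu^l$. On $C_l$ we have $t\nabla\varphi*\mu=a_lt\nabla\varphi*\mu^l$, so $S_\mu\sharp\mu^l=m^l$. Hence $E(m)=\mu$ and $T_m\sharp m^l=\mu^l$, and we can iterate. The last claim holds because $\Lambda(m)$ is clustered.
\end{proof}

\begin{definition}\label{def:adm}
A nonempty set $\Oo\subset\F$ is \emph{admissible} if $E(\Oo)\subset\Oo$ and if for each $m\in\Oo$ there is $\delta>0$ such that $\Oo$ contains every $m'\in\F$ with $W_1(m,m')<\delta$ whose support lies within distance $\delta$ of $\conv\supp m$.
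\end{definition}

Fix an admissible $\Oo$, and let $\Ob$ be its closure in $(\F,\varrho)$. By continuity of $E$ and Lemma \ref{lem:finite}(1),
\begin{equation}\label{eq:inv}
E(\Ob)\subset\Ob,\qquad\Lambda(\Ob)\subset\Ob .
\end{equation}

We call a pair $p,q$ of atoms of $\nu\in\F$ \emph{free} if the other atoms are at distance greater than $1$ from the segment $[p,q]$ and from each other. For $0\le\ell\le|p-q|$, let $\nu^{[\ell]}$ be the measure obtained by contracting this pair about its center of mass until the two atoms are at distance $\ell$. The pair stays free for $\ell>0$, and in $\nu^{[0]}$ it has merged.

\subsection{The effect of one mediator}

In the next lemma, a mediator moves the clusters by an amount that does not depend on its mass, and is then absorbed by one of them.

\begin{lemma}\label{lem:mediator}
Let $\nu=\sum_{i=1}^na_i\delta_{p_i}\in\Ob$ be clustered, with $n\ge2$ distinct atoms and $|p_1-p_2|<2$. Then there are points $p_i'$, arbitrarily close to $p_i$, such that $\nu'=\sum a_i\delta_{p_i'}$ satisfies
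\[
\nu'\in\Ob,\qquad\nu'\preceq\nu,\qquad\nu'\ne\nu .
\]
If the pair $p_1,p_2$ is free, we can take $\nu'=\nu^{[\ell]}$ for some $\ell<|p_1-p_2|$.
\end{lemma}

\begin{proof}
\step1 \emph{A trapping region.} Let $U=\varphi*\nu$. This function is negative exactly on the union of the open unit balls about the $p_i$, and in particular on $[p_1,p_2]$. By Sard's theorem, it has a regular value $-c<0$ such that $U<-c$ on $[p_1,p_2]$. The set $K=\{U\le-c\}$ is compact. By \eqref{eq:BR} we have $U(T_\nu(x))\le U(x)$, with strict inequality if $\nabla U(x)\ne0$. So $T_\nu(K)\subset\{U<-c\}$.

Next, $D^2U(p_i)=a_ih''(0)I>0$. For $m$ near $\nu$, the function $\varphi*E(m)$ is therefore convex on a fixed ball about $p_i$, and $S_{E(m)}$ does not decrease distances on that ball. Since $T_\nu(p_i)=p_i$ and $T$ is continuous, we can choose $\eta_0\in(0,\frac14)$ such that
\begin{equation}\label{eq:trap}
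W_1(m,\nu)\le\eta_0\quad\Longrightarrow\quad T_m(K)\subset K,\ \text{ and $T_m$ is $1$-Lipschitz on each }\bar B(p_i,\eta_0).
\end{equation}
We also arrange that each point of $K$ is within $1-\eta_0$ of some $p_i$. The quantity
\[
\omega(\eta)=\sup\big\{|T_m(x)-p_i| : 1\le i\le n,\ |x-p_i|\le\eta,\ W_1(m,\nu)\le2\eta\big\}
\]
tends to zero with $\eta$. Fix any $\eta\in(0,\eta_0/2)$ with $\omega(\eta)<\frac14$.

\step2 \emph{A family of mediators.} For small $\delta>0$, choose $m\in\Oo$ with $\varrho(m,\nu)<\delta$. Its players form $n$ groups. Group $i$ lies in $B(p_i,\delta)$, and its mass tends to $a_i$ as $\delta\to0$. Mark one player $x^i$ in each group. By admissibility, there is $\varepsilon\in(0,\delta)$ such that
\[
m^s_0:=(1-\varepsilon)m+\varepsilon\delta_{(1-s)x^1+sx^2}\in\Oo\qquad\text{for all }s\in[0,1].
\]
Let $m_k^s=E^k(m_0^s)$. Denote by $x^i_k(s)$ the positions of the marked players, and by $z_k(s)$ the position of the added player, the mediator. These are continuous in $s$. Define
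\[
\Delta_k(s)=\max_i|x_k^i(s)-p_i|,\qquad\tau(s)=\inf\{k:\Delta_k(s)\ge\eta\}\in\{1,2,\dots,\infty\}.
\]
If $\delta$ is small enough, then for all finite $k\le\tau(s)$,
\begin{equation}\label{eq:narrow}
z_k(s)\in K,\qquad\text{and group $i$ lies in }B(x_k^i(s),2\delta)\text{ for each }i.
\end{equation}
This is clear for $k=0$. If it holds for some $k<\tau(s)$, then group $i$ lies in $\bar B(p_i,\eta_0)$ and $W_1(m_k^s,\nu)\le2\eta$, so \eqref{eq:trap} gives it for $k+1$. For the same reason, if $|z_k(s)-x^i_k(s)|<2\delta$ at some time $k<\tau(s)$, then this remains true up to and including time $\tau(s)$.

\step3 \emph{Shooting.} Let
\[
A_i=\{s\in[0,1] : |z_k(s)-x_k^i(s)|<2\delta\text{ for some }k<\tau(s)\}.
\]
These sets are open in $[0,1]$. They are disjoint by the last remark, and $0\in A_1$, $1\in A_2$. If $\tau(s)=\infty$, then $s$ belongs to one of them. Indeed, $\lim_kz_k(s)$ lies in $K$, so it is within $1-\eta_0+\eta<1$ of some $\lim_kx^i_k(s)$. Both limits are atoms of a clustered measure, so they are equal.

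As $[0,1]$ is connected, $A_1$ has a relative boundary point $s^*$. This point belongs to no $A_i$, so $k_1:=\tau(s^*)$ is finite. Choose $s\in A_1$ so close to $s^*$ that $\tau(s)\ge k_1$ and $\Delta_{k_1}(s)>\eta/2$. Since $s\in A_1$, there is a finite $k_2$ with
\[
k_1\le k_2\le\tau(s),\qquad|z_{k_2}(s)-x^1_{k_2}(s)|<2\delta .
\]
At both times $k_1$ and $k_2$, each marked player is within $\omega(\eta)$ of its $p_i$.

\step4 \emph{Passage to the limit.} Let $\delta\to0$ along a sequence for which $x^i_{k_1}(s)\to\hat p_i$ and $x^i_{k_2}(s)\to p_i'$. By \eqref{eq:narrow}, we have $m^s_{k_1}\to\hat\nu:=\sum a_i\delta_{\hat p_i}$ in $W_1$. At time $k_2$ the mediator is also close to a marked player, so $m^s_{k_2}\to\nu':=\sum a_i\delta_{p_i'}$ in $\varrho$. Hence $\nu'\in\Ob$ and $\nu'\preceq\hat\nu\preceq\nu$. From $\eta/2\le\max_i|\hat p_i-p_i|<\frac14$ we get $\hat\nu\neq\nu$, and then $\nu'\ne\nu$ by antisymmetry. Moreover $|p_i'-p_i|\le\omega(\eta)$, which is as small as we wish.

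Suppose that $p_1,p_2$ is free. Treat groups $1$ and $2$ and the mediator as a single group in Lemma \ref{lem:finite}(2). In the limit we get $p_i'=p_i$ for $i\ge3$, and $p_1',p_2'\in[p_1,p_2]$ with unchanged center of mass. So $\nu'=\nu^{[\ell]}$ with $\ell<|p_1-p_2|$.
\end{proof}

\subsection{Merging distant clusters}

To reach clusters at distance $2$ or more, we place a light cluster between them and pull it alternately toward each. Every pull shortens the distance between the two heavy clusters.

\begin{lemma}\label{lem:ratchet}
If $\nu\in\Ob$ has a free pair at distance $D\ge1$, then $\nu^{[\ell]}\in\Ob$ for every $\ell\in\{0\}\cup[1,D]$.
\end{lemma}

\begin{proof}
\step1 \emph{The case $D<2$.} The set of $\ell\in[0,D]$ with $\nu^{[\ell]}\in\Ob$ is closed and contains $D$. By Lemma \ref{lem:mediator}, each of its elements in $[1,D]$ is a limit of strictly smaller elements. So it contains $[1,D]$, and also some $\ell<1$. For this $\ell$, Lemma \ref{lem:finite}(2) gives $\Lambda(\nu^{[\ell]})=\nu^{[0]}$, which lies in $\Ob$ by \eqref{eq:inv}.

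\step2 \emph{Inserting a light cluster.} Assume the lemma for all distances less than an integer $n\ge2$, and let $2\le D<n+1$. Since $\Ob$ is closed, we may assume $\ell<D$ and $\ell\ne2$.

Take $m\in\Oo$ that is $\varrho$-close to $\nu$. By Lemma \ref{lem:finite}(2), each group of $m$ converges to its barycenter. So $\tilde\nu=\Lambda(m)\in\Ob$ is close to $\nu$, has the same number of atoms, and has a corresponding free pair $p,q$ at a distance $\tilde D\in(\ell,n+1)$. Admissibility lets us translate one group of $m$ slightly, so we may assume $\tilde D\ne2$. It suffices to show that $\tilde\nu^{[\ell]}\in\Ob$, because we can then let $m\to\nu$.

If $\tilde D<2$, this follows from Step 1. Suppose that $\tilde D>2$, and let $c$ be the midpoint of $[p,q]$. It is at distance greater than $1$ from every atom of $\tilde\nu$, and it lies in $\conv\supp E^k(m)$ for all $k$. Fix $k$ so large that $c$ is at distance greater than $1$ from the convex hull of each group of $E^k(m)$. For all small $\varepsilon>0$, the measure $(1-\varepsilon)E^k(m)+\varepsilon\delta_c$ lies in $\Oo$. Its limit is
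\[
\nu_\varepsilon:=(1-\varepsilon)\tilde\nu+\varepsilon\delta_c\in\Ob .
\]

\step3 \emph{The ratchet.} Let $D^*\in(2,\tilde D]$. Consider the measures in $\Ob$ obtained from $\nu_\varepsilon$ by moving $p,c,q$ to points $p',c',q'$ that lie in this order on $[p,q]$ and satisfy
\[
|p'-c'|\ge D^*/2,\qquad|c'-q'|\ge D^*/2 .
\]
They form a compact set containing $\nu_\varepsilon$. Choose one that minimizes $|p'-q'|$. The pairs $p',c'$ and $c',q'$ are both free, and their lengths lie in $(1,n)$. If one of them were longer than $D^*/2$, the induction hypothesis would let us contract it to length $D^*/2$. This would lengthen the other pair and shorten $|p'-q'|$, contradicting minimality. So both lengths equal $D^*/2$.

Now merge $p'$ with $c'$, again by the induction hypothesis. If $a$ is the mass of $p$ in $\tilde\nu$, we obtain an element of $\Ob$ with a free pair on $[p,q]$ at distance
\[
D_\varepsilon=D^*\Big(1-\frac{\varepsilon}{2((1-\varepsilon)a+\varepsilon)}\Big).
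\]
If $\ell>2$, take $D^*=\ell$, so that $D_\varepsilon\to\ell$ as $\varepsilon\to0$. If $\ell<2$, take $D^*=2+\varepsilon$. Then $D_\varepsilon\le(2+\varepsilon)(1-\varepsilon/2)<2$ and $D_\varepsilon\to2$, so for small $\varepsilon$ Step 1 lets us contract the pair further, to distance $\ell$. None of these operations changes the barycenter or moves the other atoms. In both cases, the resulting elements of $\Ob$ therefore converge in $\varrho$ to $\tilde\nu^{[\ell]}$ as $\varepsilon\to0$.
\end{proof}

\subsection{Generic consensus}

\begin{proposition}\label{prop:adm}
Every admissible set contains a measure whose play reaches consensus.
\end{proposition}

\begin{proof}
Let $n$ be the least number of atoms of an element of $\Ob$, and let $a_1,\dots,a_n$ be the masses of one such element. The set of $(p_1,\dots,p_n)$ with $\sum a_i\delta_{p_i}\in\Ob$ is closed and nonempty. Choose a point of it that minimizes $\sum a_i\langle p_i\rangle$, and let $\nu$ be the corresponding measure. The $p_i$ are distinct, by the choice of $n$. By Lemma \ref{lem:finite}(1) and \eqref{eq:inv}, the measure $\Lambda(\nu)\preceq\nu$ is a competitor in this minimization. So $\Lambda(\nu)=\nu$ by (C2), and $\nu$ is clustered.

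Suppose that $n\ge2$, and let $p_1,p_2$ be a closest pair of atoms, at distance $D$. If $D<2$, then Lemma \ref{lem:mediator} and (C2) contradict minimality. So $D\ge2$. For any other atom $p$ and any $s\in[0,1]$,
\[
|p-(1-s)p_1-sp_2|^2=(1-s)|p-p_1|^2+s|p-p_2|^2-s(1-s)D^2\ge\tfrac34D^2>1 .
\]
The pair is therefore free, and Lemma \ref{lem:ratchet} gives an element of $\Ob$ with $n-1$ atoms. This contradiction shows that $n=1$. Hence $\Oo$ contains a measure whose support has diameter less than $1$, and Lemma \ref{lem:finite}(2) applies.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:generic}
Let Assumption \ref{as:A} hold, let $d\ge1$, and let $t$ be short, for example $\lambda t<1$. Then the set
\[
\mathscr C=\{m\in\Pw_1(\R^d) : E^k(m)\to\delta_{b(m)}\}
\]
is a dense $G_\delta$ in $\Pw_1(\R^d)$, and $\mathscr C\cap\F$ is dense. If $d=1$, the same holds in the space $\Pw(I)$ of probability measures on any nondegenerate compact interval $I$.
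\end{theorem}

\begin{proof}
The function $V(m)=\int|x-b(m)|\dd m$ is continuous, and it is nonincreasing along plays. So $\mathscr C=\bigcap_j\bigcup_k\{V\circ E^k<1/j\}$ is a $G_\delta$.

Let $\mathscr U\subset\Pw_1$ be open and nonempty, and put $\Oo=\bigcup_kE^k(\mathscr U\cap\F)$. By Proposition \ref{prop:homeo}, this set is $W_1$-open in $\F$, so it is admissible. By Proposition \ref{prop:adm}, it meets $\mathscr C$. Hence so does $\mathscr U\cap\F$.

Now let $d=1$, and let $\mathscr U$ be an open set that meets $\Pw(I)$. Define $\Oo$ in the same way, using only initial measures supported in the interior of $I$. We check that it is admissible. We have $E^{-k}(\mu)=Q_\mu\sharp\mu$, where $Q_\mu$ is a composition of $k$ maps of the form \eqref{eq:FOC}. Thus $Q_\mu(y)$ is increasing in $y$ and continuous in $(\mu,y)$. If $m=E^k(m_0)$ with $m_0$ as specified, then $Q_m$ maps $\conv\supp m$ into the interior of $I$. So for $m'$ as in Definition \ref{def:adm}, with $\delta$ small, $E^{-k}(m')$ lies in $\mathscr U$ and is supported in the interior of $I$. We conclude as before.
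\end{proof}

\begin{corollary}\label{cor:generic}
Under the hypotheses of Theorem \ref{thm:generic}, the following hold.
\begin{enumerate}
\item The only stable measures are the Dirac masses.
\item The map $\Lambda$ is continuous at $m$ if and only if $m\in\mathscr C$.
\item Every $m\in\Pw_1$ is a limit of empirical measures $\frac1n\sum_{j=1}^n\delta_{x_j}$ that belong to $\mathscr C$.
\item If $d=1$ and $\supp m$ is a compact interval, then for every $\varepsilon>0$ some element of $\mathscr C$ is obtained from $m$ by moving each player by at most $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Dirac masses form a closed set, so density of $\mathscr C$ gives (1) and the ``only if'' part of (2). The ``if'' part follows from $W_1(\Lambda(m'),\delta_{b(m')})\le V(E^k(m'))$ and continuity of $V\circ E^k$. If $m\in\mathscr C\cap\F$, then some $E^k(m)$ has support of diameter less than $1$. This remains true when the masses are replaced by nearby rational ones, which gives (3). In (4), approximate $m$ by elements of $\mathscr C$ supported in $\supp m$. The quantile function of $m$ is continuous and runs from one endpoint of the interval to the other, so the quantile functions converge uniformly.
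\end{proof}

\section{Stable clusters for longer horizons}\label{sec:long}

Now $t>0$ is arbitrary, and equilibria need not be unique. Recall that stability is a statement about all plays.

\subsection{A criterion for stability}

Call $x$ a \emph{rest point} of $\nu$ if $x\in\Y^\nu(x)$. We show that a row of equal clusters is stable if it leaves a mediator no place to rest.

\begin{proposition}\label{prop:stable}
Let $N\ge2$, let $e$ be a unit vector, and let $D>1+2tL/N$. Put $p_i=iDe$ and
\[
\nu=\frac1N\sum_{i=1}^N\delta_{p_i},\qquad\Sigma=[p_1,p_N],\qquad Z=\{x\in\Sigma:\dist(x,\supp\nu)\le1\}.
\]
If every rest point of $\nu$ in $Z$ is an atom, then $\nu$ is stable.
\end{proposition}

\begin{proof}
\step1 \emph{The only equilibrium from $\nu$ is $\nu$.} An equilibrium $\mu$ is supported in $\Sigma$ by (C1), so we may identify $\R e$ with $\R$. Write $\mu=\frac1N\sum\mu_i$, where $\mu_i$ is the law of $Y$ given $X=p_i$. Let $\delta$ be the maximum of $|y-p_i|$ over all $i$ and all $y\in\supp\mu_i$. By symmetry, we may assume that it is attained at $y=p_i+\delta$. Then \eqref{eq:FOC} gives $\delta\le tL\,\mu((y,y+1))$.

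The interval $(y,y+1)$ can meet $\supp\mu_l$ only if $0<(l-i)D<1+2\delta$. If it meets $n$ of these supports, then $\delta\le ntL/N$. If $n\ge1$, we obtain $nD<1+2ntL/N$, contrary to the choice of $D$. So $n=0$ and $\delta=0$.

\step2 \emph{Best responses to $\nu$.} A \emph{$\nu$-orbit} is a sequence with $x_{l+1}\in\Y^\nu(x_l)$. Let $U=\varphi*\nu$. No point is within range of three atoms, so $|\nabla U|\le2L/N$. Fix $\kappa_0\in(0,1)$ with $2\kappa_0<D-1-2tL/N$. If $|x-p_i|\le\kappa_0$ and $y\in\Y^\nu(x)$, then $y$ is out of range of the other atoms, and \eqref{eq:FOC} gives
\begin{equation}\label{eq:attract}
|x-p_i|=|y-p_i|+\tfrac tNh'(|y-p_i|).
\end{equation}
So every $\nu$-orbit that enters $\bar B(p_i,\kappa_0)$ converges to $p_i$.

We claim that every $\nu$-orbit starting in $Z$ converges to an atom. The orbit stays in $\Sigma$, since projecting onto $\Sigma$ lowers the cost of any destination outside $\Sigma$. It satisfies
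\[
U(x_{l+1})+\frac{|x_{l+1}-x_l|^2}{2t}\le U(x_l),
\]
so its steps tend to zero, and by \eqref{eq:closed} its limit points are rest points. If $x_0$ is not an atom, then it is not a rest point, so $U(x_1)<U(x_0)\le0$. Each limit point then has $U<0$, so it lies in $Z$ and is an atom. This proves the claim.

\step3 \emph{Uniform capture.} For $0<\kappa\le\kappa_0$, write $B_i=B(p_i,\kappa)$ and $B=\bigcup_iB_i$. Let $Z'$ be a compact set all of whose $\nu$-orbits converge to atoms. Then there are $\eta>0$ and an integer $M$ such that the following hold for all measures $\mu,\mu_0,\mu_1,\dots$ within $\eta$ of $\nu$:
\begin{itemize}
\item[(a)] $\Y^\mu(x)\subset B_i$ for all $x\in\bar B_i$;
\item[(b)] if $\dist(x_0,Z')\le\eta$ and $x_{l+1}\in\Y^{\mu_l}(x_l)$ for $l<M$, then $x_M\in B$.
\end{itemize}
Property (a) follows from \eqref{eq:attract} and \eqref{eq:closed}. Suppose that (b) failed with $\eta\to0$ and $M\to\infty$. By (a), the offending sequences would avoid $B$ altogether. A diagonal limit would be a $\nu$-orbit from $Z'$ that avoids the open set $B$, which is impossible.

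Apply this first with $Z'=Z$ and $\kappa=\kappa_0$. We obtain a compact neighborhood $Z^+$ of $Z$ all of whose $\nu$-orbits converge to atoms. Then fix $\kappa\le\kappa_0$ so small that
\begin{equation}\label{eq:Zplus}
\{z:\dist(z,\Sigma)\le2\kappa,\ \dist(z,\supp\nu)\le1+\kappa\}\subset Z^+ .
\end{equation}
From now on $B_i$, $B$, $\eta$ and $M$ refer to this $\kappa$ and to $Z'=Z^+$.

\step4 \emph{The total force on a cluster.} Let $\theta(u)=\sqrt{1+(u-\kappa)_+^2}-1$ and $f(z)=\theta(\dist(z,\Sigma))$. This $f$ is nonnegative, convex, Lipschitz and $C^1$, and it vanishes on $B$. Consider a play such that $m_0,\dots,m_\tau$ are within $\eta$ of $\nu$, and put
\[
\varepsilon=m_0(B^c)+\int f\dd m_0,\qquad P^i_k=\int_{B_i}(y-p_i)\dd m_k .
\]
We claim that, with $C$ independent of $\tau$ and of the play,
\begin{equation}\label{eq:momentum}
m_\tau(B_i)\ge m_0(B_i),\qquad|P^i_\tau-P^i_0|\le C\varepsilon .
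\end{equation}

Glue the equilibrium couplings to get random variables $Y_k\sim m_k$ with $Y_k\in\Y^{m_k}(Y_{k-1})$. By (a), a player who enters $B_i$ stays there up to time $\tau$. This gives the first inequality. Forces between players in $B_i$ cancel, and different balls do not interact. Hence \eqref{eq:FOC} gives
\begin{equation}\label{eq:balance}
P_k^i-P_{k-1}^i=\Ex\big[(Y_{k-1}-p_i)\mathbf 1_{\{Y_{k-1}\notin B_i,\,Y_k\in B_i\}}\big]-t\int_{B_i}\int_{B^c}\nabla\varphi(y-z)\dd m_k(z)\dd m_k(y).
\end{equation}
Only players who start outside $B$ can enter $B_i$, and they do so at most once. So the first terms in \eqref{eq:balance} have total size at most $(\kappa+tL)\varepsilon$.

By \eqref{eq:Zplus}, a point $z$ that contributes to the second term lies in $Z^+\setminus B$ or in $\Omega=\{\dist(\cdot,\Sigma)>2\kappa\}$. By (a) and (b), each player spends at most $M$ of the rounds $0,\dots,\tau$ in $Z^+\setminus B$, and none if it starts in $B$. Thus
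\[
\sum_{k=1}^\tau m_k(Z^+\setminus B)\le M\varepsilon .
\]
If $y\in B$ and $z\in\Omega$, then $(\nabla f(z)-\nabla f(y))\cdot(z-y)=\nabla f(z)\cdot(z-y)\ge f(z)\ge\theta(2\kappa)$. Summing \eqref{eq:diss} therefore gives
\[
t\,\theta(2\kappa)\sum_{k=1}^\tau\int_B\int_\Omega w(y-z)\dd m_k(z)\dd m_k(y)\le\int f\dd m_0\le\varepsilon .
\]
Since $|\nabla\varphi|\le\min(w,L)$, these bounds prove \eqref{eq:momentum}.

\step5 \emph{Conclusion.} Suppose that $\nu$ is not stable. Then there are $\eta_1>0$ and plays $(m^j_k)_k$, with $m_0^j\to\nu$, that first leave the open $\eta_1$-ball about $\nu$ at times $\tau_j$. We may take $\eta_1\le\eta$ as small as we like. By Step 1 and Proposition \ref{prop:basic}(3), we may therefore assume that $m^j_{\tau_j}$ is still within $\eta$ of $\nu$.

By (C3), a subsequence of $m^j_{\tau_j}$ converges to some $\mu\preceq\nu$ with $W_1(\mu,\nu)\ge\eta_1$. Along these plays, $\varepsilon\to0$, $P_0^i\to0$ and $m_0^j(B_i)\to1/N$. By \eqref{eq:momentum}, the restriction of $\mu$ to each $\bar B_i$ has mass $1/N$ and barycenter $p_i$. Jensen's inequality gives $\nu\preceq\mu$. So $\mu=\nu$, a contradiction.
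\end{proof}

\subsection{An obstruction on the line}

Two neighboring clusters of total mass $c$ play the game with the effective horizon $ct$. This lets us use Theorem \ref{thm:generic} even when $t$ is large.

\begin{proposition}\label{prop:upper}
Let $d=1$, let $\nu$ be stable, and let $p<q$ be consecutive atoms of $\nu$ with total mass $c$. Then the horizon $ct$ is not short.
\end{proposition}

\begin{proof}
\step1 \emph{Each atom $x$ satisfies $\Y^\nu(x)=\{x\}$.} By stability, $\nu$ is the only equilibrium from $\nu$. Since $\nu$ is clustered, \eqref{eq:FOC} forces $X=Y$. So the diagonal coupling minimizes $\mathcal J$, by Proposition \ref{prop:basic}(1), and $x\in\Y^\nu(x)$. Suppose that $y\ne x$ is another best response. Sending a small mass $\varepsilon$ from $x$ to $y$ then changes $\mathcal J$ by exactly $\varepsilon^2(\varphi(0)-\varphi(y-x))<0$, which is impossible.

\step2 \emph{The game on $[p,q]$ decouples.} Suppose that $ct$ is short. Write $\nu=\nu_{\rm out}+c\nu'$, where $\nu'$ is a probability measure on $\{p,q\}$. Let $\mu=\nu_{\rm out}+c\mu'$ with $\mu'\in\Pw([p,q])$. Only finitely many atoms of $\nu$ lie within $1+tL$ of $[p,q]$. At each of them, $(\varphi*\nu)''>0$. By Step 1 and \eqref{eq:closed}, there are therefore $\kappa,\eta>0$ such that, if $W_1(\mu',\nu')\le\eta$, each such atom $x$ satisfies
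\[
\Y^\mu(x)\subset[x-\kappa,x+\kappa],\qquad\varphi*\mu\text{ is convex on }[x-\kappa,x+\kappa].
\]
If $x\ne p,q$ is one of these atoms, then $(\varphi*\mu)'(x)=0$, so $\Y^\mu(x)=\{x\}$. The same conclusion holds for the remaining atoms, because $\varphi*\mu=\varphi*\nu$ within distance $tL$ of them.

Now let $x\in[p,q]$. Best responses are monotone: adding two optimality inequalities gives $(x-x')(y-y')\ge0$ for $y\in\Y^\mu(x)$ and $y'\in\Y^\mu(x')$. Hence $\Y^\mu(x)\subset[p-\kappa,q+\kappa]$. On $[p,q]$, the cost in \eqref{eq:BR} equals
\[
c\Big(\frac{|x-y|^2}{2ct}+\varphi*\mu'(y)\Big),
\]
which is strictly convex. The cost is also strictly convex on the $\kappa$-neighborhoods of $p$ and $q$, and so on all of $[p-\kappa,q+\kappa]$. Consequently, any $y\in[p,q]$ with $x=y+ct\,\varphi'*\mu'(y)$ belongs to $\Y^\mu(x)$.

Let $E'$ be the equilibrium map for the horizon $ct$. It preserves $\Pw([p,q])$. We have shown that, if $m'\in\Pw([p,q])$ and $W_1(E'(m'),\nu')\le\eta$, then $\nu_{\rm out}+cE'(m')$ is an equilibrium from $\nu_{\rm out}+cm'$.

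\step3 \emph{Instability.} The map $E'$ is continuous and fixes $\nu'$. Choose $\eta'>0$, smaller than the distance from $\nu'$ to the Dirac masses, such that $E'$ maps the $\eta'$-ball about $\nu'$ into the $\eta$-ball. By Theorem \ref{thm:generic}, there are measures $m_0'\in\Pw([p,q])$ arbitrarily close to $\nu'$ whose $E'$-orbits $(m_k')$ reach consensus. These orbits leave the $\eta'$-ball. Up to and including the first exit, $\nu_{\rm out}+cm_k'$ is the beginning of a play, by Step 2. This play starts arbitrarily close to $\nu$ and reaches distance at least $c\eta'$ from it. So $\nu$ is not stable.
\end{proof}

\subsection{Counting stable clusters}

Recall that $N_d(t)$ is the supremum of the number of atoms of a stable measure on $\R^d$. Put
\[
t_1=\inf_{0\le s<1}\frac{(1-s)^2}{2|h(s)|}.
\]
This number is finite, and $t_1\ge1/\lambda$ by Taylor's formula at $s=1$. Our second main result is the following.

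\begin{theorem}\label{thm:count}
Let Assumption \ref{as:A} hold, and let $t>0$ and $d\ge1$.
\begin{enumerate}
\item We have $N_d(t)\ge\lceil t/t_1\rceil-1$ and $N_1(t)\le2\lambda t+1$.
\item If Assumption \ref{as:B} also holds, then $N_d(t)\ge\lceil2\lambda t\rceil-1$ and $N_1(t)\le2\lceil\lambda t\rceil-1$. In particular, $|N_1(t)-2\lambda t|\le1$.
\item If Assumption \ref{as:B} also holds, then we have the following dichotomy. For $\lambda t\le1$, consensus is reached from a dense $G_\delta$ subset of $\Pw_1(\R^d)$. For $\lambda t>1$, there is a nonempty open subset of $\Pw_1(\R^d)$ from which every play converges to a measure with at least $\lceil2\lambda t\rceil-1\ge2$ atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
\step1 \emph{Upper bounds.} A stable measure on $\R$ with at least $N$ atoms has $\lfloor N/2\rfloor$ disjoint pairs of consecutive atoms. By Proposition \ref{prop:upper}, each pair has mass at least $1/(\lambda t)$, and strictly more under Assumption \ref{as:B}. So $\lfloor N/2\rfloor\le\lambda t$ in general, and $\lfloor N/2\rfloor\le\lceil\lambda t\rceil-1$ under Assumption \ref{as:B}.

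\step2 \emph{The lower bound in (1).} Dirac masses are stable, so we may assume that $N=\lceil t/t_1\rceil-1\ge2$. We apply Proposition \ref{prop:stable} with $D>2+2tL$. Let $x\in Z$ be a point other than an atom. It is within distance $1$ of exactly one $p_i$. If $|x-p_i|<1$, then $\nabla\varphi*\nu(x)\ne0$. If $|x-p_i|=1$, then staying costs $0$, while moving straight toward $p_i$ until the distance is $s$ costs $(1-s)^2/(2t)+h(s)/N$. This is negative for some $s$, because $t>Nt_1$. In neither case is $x$ a rest point.

\step3 \emph{The lower bound in (2).} We may assume that $N=\lceil2\lambda t\rceil-1\ge2$. Then $N<2\lambda t\le N+1\le3N/2$. By Assumption \ref{as:B}, the spacing $D=2s_0$ satisfies $D>1+2tL/N$. Between two consecutive atoms, use the coordinate $\xi\in(-s_0,s_0)$ centered at their midpoint. There, $\varphi*\nu$ equals
\[
u(\xi)=\frac{h(s_0+\xi)+h(s_0-\xi)}N .
\]
For $0<\xi<s_0$ we have $h'(s_0+\xi)<h'(s_0-\xi)$. Indeed, either $s_0+\xi\ge1$, or both arguments lie in $(2s_0-1,1)$, where $h'$ is strictly decreasing. So the midpoint is the only critical point of $u$. For a player at the midpoint, the second derivative of the cost at $\xi=0$ is
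\[
\frac1t+u''(0)=\frac1t-\frac{2\lambda}N<0 .
\]
Hence the midpoint is not a rest point, and Proposition \ref{prop:stable} applies.

\step4 \emph{The dichotomy.} The case $\lambda t\le1$ is Theorem \ref{thm:generic}. If $\lambda t>1$, let $\nu$ be the stable measure of Step 3. By Theorem \ref{thm:conv}, every play from a small ball about $\nu$ converges to a clustered measure close to $\nu$. Such a measure has at least as many atoms as $\nu$.
\end{proof}

\section{The standard bump function}\label{sec:bump}

The simulations in \cite{GMMN} use $h(s)=-\exp(-1/(1-s^2))$ for $0\le s<1$.

\begin{proposition}
This kernel satisfies Assumptions \ref{as:A} and \ref{as:B}, and $7.7<\lambda<7.9$.
\end{proposition}

\begin{proof}
In terms of $v=1/(1-s^2)\in[1,\infty)$,
\[
h'=2sv^2e^{-v},\qquad-h''=g(v):=v^2(4v^2-12v+6)e^{-v},\qquad g'(v)=-2ve^{-v}P(v),
\]
where $P(v)=2v^3-14v^2+21v-6$. Assumption \ref{as:A} follows, and $L\le8e^{-2}<1.1$.

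The values of $P$ at $0,1,2,5,6$ are $-6,3,-4,-1,48$. So its roots lie in $(0,1)$, $(1,2)$ and $(5,6)$. Since $g(1)<0<g(5)$, the function $g$ attains its maximum on $[1,\infty)$ only at the root $v_0\in(5,6)$. On $[5,v_0]$ we have $-1\le P\le0$, so $0\le g'\le10e^{-5}$. As $g(5)=1150e^{-5}$, this gives
\[
7.7<1150e^{-5}\le\lambda\le1160e^{-5}<7.9 .
\]
Next, $s_0^2=1-1/v_0>4/5$, so $2s_0>1.78>1+3L/(2\lambda)$. Finally, $s>0.78$ implies $v>5/2$, where $g>0$. Thus $h''<0$ on $(2s_0-1,1)$.
\end{proof}

For this kernel, consensus is therefore generic exactly when $t\le1/\lambda\approx0.13$. The two bounds in Theorem \ref{thm:count}(2) agree whenever $\lambda t\in(j-\frac12,j]$ for an integer $j$. For example, when $t=1$ the largest number of clusters in a stable state on the line is exactly $15$, however much room the population is given.

\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{as:A}, the iterated game always converges to clusters. Whether several clusters can withstand small Wasserstein perturbations depends on the horizon. With a short horizon they cannot, and the generic population reaches consensus. With a long horizon they can, and on the line their maximal number is proportional to the horizon. We close with some questions that our proofs do not answer.

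\subsection{Other notions of a typical population}

Our mediators are placed very precisely, and we obtain no bound on the time they need. It would be interesting to know what is generic among smooth positive densities in a strong topology, where such a placement may be unavailable. In dimension $d\ge2$ our mediators may also start outside the convex hull of the original population. We do not know whether the interval version of Theorem \ref{thm:generic} extends to convex bodies.

\subsection{The number of parties}

The upper bounds in Theorem \ref{thm:count} concern stable states on the line. We do not know the growth of $N_d(t)$ for $d\ge2$. We also do not know whether, for $\lambda t>1$, an open set of initial measures on the line can end with more than $N_1(t)$ clusters. The equilibrium map is then no longer a homeomorphism, so early rounds might empty the very places where mediators would later be needed.

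\end{document}
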